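# Iterated Limits With One Mind Change: A Triangular Law For Parsimony Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A machine learns a class of computable functions parsimoniously if its final programs are bounded by a fixed monotone function, the *parsimony factor*, of the minimal programs. Ambainis, Case, Jain and Suraj considered factors computed by nested limits, with a bound on the mind changes of each limit. They proved that the bounds $(1,2,2)$ make the parsimony requirement vacuous, and asked how the other criteria of this kind compare.

We determine the strength of limits with one mind change each. Let $d(n)$ be the number of non-triangular numbers among $1,\dots,n$. Then $n$ such limits compute every total $\emptyset^{(d(n))}$-computable function, and every monotone function they compute is dominated by a $\emptyset^{(d(n))}$-computable one. In this sense the $n$-th limit gains a Turing jump exactly when $n$ is not a triangular number. With two mind changes per limit, every limit after the first gains a jump.

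We also classify all the learning criteria having at least two nonzero bounds, finite or transfinite. Each equals **LimMex** or **Ex**, and $(1,2,2)$ is the least finite triple giving **Ex**. Finally, when the conjectured programs may consult the oracle $\emptyset^{(\omega)}$, the criteria with one mind change per limit form an infinite hierarchy which rises exactly at the non-triangular numbers.

**Keywords:** Computational Learning Theory, Minimal Size Program, Iterated Limit, Mind Change, Turing Jump.

## 1 Introduction

Section 1.1 recalls parsimonious inference. Section 1.2 describes iterated limits and the earlier work on them, and Section 1.3 states our results informally. Definitions are in Section 2 and the main proofs in Section 3. Section 4 gives an application to programs with oracles and some open questions.

### 1.1 Inductive Inference and Parsimony

A machine **Ex**-*identifies* a computable function $f$ if, on reading $f(0),f(1),\dots$, it converges to a program for $f$ [Gol67]. Freivalds [Fre75] added the demand that the final program be at most $g(\mathrm{MinProg}(f))$. Here $\mathrm{MinProg}(f)$ is the least program for $f$, and the parsimony factor $g$ is the same for all $f$ in the class being learned.

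Computable factors give the criterion **Mex**, and factors computable in the limit give **LimMex**. Kinber [Kin74] separated **Mex** from **Ex**. Moreover,
$$\mathbf{Mex}\subset\mathbf{LimMex}\subset\mathbf{Ex},$$
where the first proper inclusion is from [ACJS04] and the second from [Che82]. Ambainis, Case, Jain and Suraj [ACJS04] found infinite hierarchies between **Mex** and **LimMex** by using ordinal notations to bound the mind changes made in computing $g$.

### 1.2 Using Iterated Limits As Parsimony Measures

Section 4.1 of [ACJS04] considers monotone factors
$$g(x)=\lim_{t_n}\cdots\lim_{t_1}h(x,t_n,\dots,t_1),$$
where $h$ is computable and the limit over $t_i$ makes at most $u_i$ mind changes. The resulting criterion is $\mathbf{Lim}^n_{u_n,\dots,u_1}\mathbf{Mex}$. That paper treats two limits, and its Theorem 51 shows that $\mathbf{Lim}^3_{1,2,2}\mathbf{Mex}=\mathbf{Ex}$. It leaves the general comparison of these criteria open. In particular, it does not decide whether $(1,2,2)$ can be lowered.

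The two ingredients are well understood separately. One limit with bounded mind changes leads to the hierarchy of Putnam and Ershov [Put65, Ers68]. Iterated limits without bounds were studied by Schubert [Sch74] and by Criscuolo, Minicozzi and Trautteur [CMT75]. By the limit lemma [Sho59], each unbounded limit is worth one Turing jump.

For the combination, the closest results we know are Lemmas 48–50 and 52 of [ACJS04]. After relativization, they show that $n\ge1$ limits with one mind change each are worth, in the growth of monotone functions, at least $\lfloor n/2\rfloor$ and at most $n-1$ jumps.

### 1.3 Informal Summary of Results

By our Triangular Theorem (Theorem 16), the exact number of jumps is
$$d(n)=n-\left\lfloor\frac{\sqrt{8n+1}-1}{2}\right\rfloor .$$
A jump is lost at limits number $1,3,6,10,\dots$ and nowhere else.

| $n$ | **1** | 2 | **3** | 4 | 5 | **6** | 7 | 8 | 9 | **10** | 11 |
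|---|---|---|---|---|---|---|---|---|---|---|---|
| $d(n)$ | 0 | 1 | 1 | 2 | 3 | 3 | 4 | 5 | 6 | 6 | 7 |

Turing degrees do not detect this loss, since $n$ such limits compute the characteristic function of every $\Sigma_n$ set. We show instead that the values of any function so computed lie in lists of bounded length which $\emptyset^{(d(n))}$ can enumerate. The matching construction computes each $\emptyset^{(d(n))}$-computable function exactly. A second mind change per limit raises the number of jumps to $n-1$ (Theorem 17).

The Dichotomy Theorem (Theorem 20) answers the comparison question of [ACJS04] for all vectors with at least two nonzero entries. It shows that no entry of $(1,2,2)$ can be lowered, even if the other two are raised to arbitrary finite values (Corollary 21).

Ordinary programs distinguish only the first two jumps. For programs with oracle $\emptyset^{(k)}$, the triangular pattern governs learning power up to $k+2$ jumps, and for the oracle $\emptyset^{(\omega)}$ it does so at every level (Theorem 23).

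## 2 Preliminaries

### 2.1 Notation

$N$ is the set of natural numbers, and $\max\emptyset=0$. The symbol $\subset$ denotes proper inclusion. Tuples are coded by a computable pairing with $\langle x,t\rangle\ge t$. Functions are total unless called partial. *Monotone* means non-decreasing, *almost all* means all but finitely many, and $g$ *dominates* $f$ if $g(x)\ge f(x)$ for all $x$. For a set $P$ of pairs, $P_x=\{y\mid (x,y)\in P\}$.

Let $\tau_r=r(r+1)/2$. Thus $d(n)=n-r$ when $\tau_r\le n<\tau_{r+1}$. In particular,
$$d(\tau_r+i)=\tau_{r-1}+i\qquad(r\ge1,\ 0\le i\le r).\tag{1}$$

$\mathcal R_j$ is the class of $\emptyset^{(j)}$-computable functions. $\Sigma_j,\Pi_j,\Delta_j$ are the arithmetical classes, with $\Sigma_0=\Pi_0$ the computable sets. We use the following standard facts freely.

**Fact 1 (see [Sho59, Rog67])**

*(a) The $\Sigma_{j+1}$ sets are those c.e. in $\emptyset^{(j)}$, and the $\Delta_{j+1}$ sets are those computable in $\emptyset^{(j)}$.*

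*(b) Each $X\in\Sigma_{j+1}$ is the union of an increasing sequence of uniformly $\Pi_j$ sets $X_t$.*

*(c) $f\in\mathcal R_{j+1}$ iff $f(x)=\lim_t f_t(x)$ for some function $(x,t)\mapsto f_t(x)$ in $\mathcal R_j$.*

*(d) Some monotone $G_j\in\mathcal R_{j+1}$ exceeds each member of $\mathcal R_j$ at almost all arguments.*

Whenever a set is introduced as a member of $\Sigma_{j+1}$, or a function as a member of $\mathcal R_{j+1}$, we fix an approximation as in (b) or (c). We say that $f$ is *settled at* $(x,t)$ if $f_s(x)=f_t(x)$ for all $s\ge t$. For $f\in\mathcal R_{j+1}$ this is a $\Pi_{j+1}$ predicate. For each $x$ it holds for a nonempty final segment of the $t$'s, and it implies $f_t(x)=f(x)$.

### 2.2 Iterated Limits and Learning Criteria

A *mind change* of $h(x,\cdot)$ is a $t$ with $h(x,t)\ne h(x,t+1)$.

**Definition 2** *Let $\mathcal F$ be a class of functions. $L_*\mathcal F$ consists of the functions $g(x)=\lim_t h(x,t)$, where $h\in\mathcal F$ and all these limits exist. For $a\in N$, $L_a\mathcal F$ is defined likewise, with at most $a$ mind changes for each $x$. For $L_\omega\mathcal F$, the number of mind changes must be bounded by a computable function of $x$. Put*
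$$\mathcal L(a_n,\dots,a_1)=L_{a_n}\cdots L_{a_1}\mathcal R_0,\qquad \Gamma_n=\mathcal L(\underbrace{1,\dots,1}_{n}),\qquad\Gamma_0=\mathcal R_0 .$$

The rightmost entry governs the innermost limit. The classes $\mathcal L(a_n,\dots,a_1)$ are closed under composition with computable functions on either side. They are unchanged when a zero entry is deleted, and they do not shrink when an entry is raised in the order $0<1<\dots<\omega<*$.

In [ACJS04, Definitions 41 and 42] an entry may be $*$ or any notation in Kleene's $O$. We identify notations for finite ordinals with numbers. An infinite notation $u$ requires the mind changes of its limit to be counted down from $u$. We write $\mathcal L(u_n,\dots,u_1)$ for the resulting class too, and need only the following about it.

**Fact 3** *Replacing every infinite notation by $*$ gives a superclass of $\mathcal L(u_n,\dots,u_1)$. Replacing every infinite notation by $\omega$ gives a subclass.*

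The first statement is immediate. For the second, let the counter be the notation for the computable bound minus the number of mind changes so far in the relevant variable, truncated at $0$. This counter is computable and commutes with the inner limits, and finite notations lie below all infinite ones.

Fix an acceptable programming system $\varphi$. A *machine* $\mathbf M$ is a computable map from finite sequences to $N$. (An initial output "?" may be read as $0$.) We write $\mathbf M(f)$ for the limit of its outputs on the initial segments of $f$. The machine *identifies* $f$ if $\mathbf M(f)$ exists and is a program for $f$. **Ex** is the collection of classes $\mathcal C\subseteq\mathcal R_0$ all of whose members are identified by one machine.

**Definition 4 (after [Fre75, Che82, ACJS04])** *$\mathcal C\in\mathbf{Mex}(\mathcal F)$ iff there are a machine $\mathbf M$ and a monotone $g\in\mathcal F$ such that $\mathbf M$ identifies each $f\in\mathcal C$ with $\mathbf M(f)\le g(\mathrm{MinProg}(f))$.*

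Thus $\mathbf{Mex}=\mathbf{Mex}(\mathcal R_0)$, $\mathbf{LimMex}=\mathbf{Mex}(\mathcal R_1)$, and $\mathbf{Lim}^n_{u_n,\dots,u_1}\mathbf{Mex}=\mathbf{Mex}(\mathcal L(u_n,\dots,u_1))$.

### 2.3 Properties of Bounded Traces

The next notion is a relativized form of bounded enumerability from the theory of bounded queries [GM99].

**Definition 5** *A $j$-trace is a $\Sigma_{j+1}$ set $P$ of pairs such that $\mathrm{card}(P_x)$ is bounded independently of $x$. The only $(-1)$-trace is $\emptyset$. We put $f\in\mathcal E_j$ iff some $j$-trace $P$ has $f(x)\in P_x$ for all $x$.*

Parts (b) and (c) below fix the largest size that occurs infinitely often. This device is taken from [ACJS04, Lemmas 21, 49 and 50].

**Lemma 6**

*(a) For finite $a$, $L_a\mathcal R_j\subseteq\mathcal E_j$.*

*(b) For each $j$-trace $P$, $j\ge-1$, there is a $(j+1)$-trace $P^\infty$ such that $y\in P^\infty_x$ whenever $y\in P_{\langle x,t\rangle}$ for almost all $t$. Hence $L_*\mathcal E_j\subseteq\mathcal E_{j+1}$.*

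*(c) Each monotone $f\in\mathcal E_j$ is dominated by a monotone member of $\mathcal R_j$.*

PROOF. (a) Enumerate all values of the approximation. There are at most $a+1$.

(b) The case $j=-1$ is trivial. Otherwise let $m$ bound the sections of $P$, and fix a $\emptyset^{(j)}$-computable enumeration of $P$ without repetitions. For $1\le r\le m$, let $J_r(x,t,y)$ say that at least $r$ elements enter $P_{\langle x,t\rangle}$ and that $y$ is not among the first $r$. This is $\Sigma_{j+1}$. So
$$U^r_x=\{y\mid \neg J_r(x,t,y)\text{ for almost all }t\}$$
is uniformly $\Sigma_{j+2}$. Enumerate it relative to $\emptyset^{(j+1)}$, keeping only the first $r$ elements. Let $P_x^\infty$ consist of the elements kept, for all $r\le m$. This is a $(j+1)$-trace.

Suppose $y\in P_{\langle x,t\rangle}$ for almost all $t$, and let $r=\limsup_t\mathrm{card}(P_{\langle x,t\rangle})$. Then $y\in U^r_x$. Each finite subset of $U_x^r$ is contained in $P_{\langle x,t\rangle}$ for all large $t$ at which that set has size $r$. Hence $\mathrm{card}(U_x^r)\le r$, and $y$ is kept.

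(c) Let $P$ trace $f$, and let $r=\limsup_x\mathrm{card}(P_x)$. Choose $x_0$ with $\mathrm{card}(P_z)\le r$ for all $z\ge x_0$. Given $x$, use $\emptyset^{(j)}$ to find some $z\ge\max(x,x_0)$ and $r$ elements of $P_z$. Their maximum is at least $f(z)\ge f(x)$. Taking running maxima makes this bound monotone. □

## 3 Main Results

We first bound what $\Gamma_n$ can contain. We keep track of two oracles: one that lists candidates for a value, and one that recognizes the value when it is not on a simpler list.

**Definition 7** *Let $0\le j\le k$. Then $f\in\mathcal H(j,k)$ iff $f\in\mathcal E_j$ and there are a partial $\emptyset^{(k)}$-computable $\psi\subseteq f$ and a $(j-1)$-trace $Q$ such that $f(x)\in Q_x$ whenever $\psi(x)$ is undefined.*

Part (b) of the next lemma says that a limit with one mind change does not raise the second oracle. Part (c) says that a jump is lost when the two oracles meet.

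**Lemma 8**

*(a) For $j\le k$, $\mathcal E_j\cap\mathcal R_k\subseteq\mathcal H(j,k)$.*

*(b) For $j<k$, $L_1\mathcal H(j,k)\subseteq\mathcal H(j+1,k)$.*

*(c) For finite $a$, $L_a\mathcal H(j,j)\subseteq\mathcal E_j$.*

PROOF. For (a), take $\psi=f$.

For (b) and (c), let $g(x)=\lim_t h(x,t)$, where $h\in\mathcal H(j,k)$ is witnessed by a $j$-trace $P$, a partial function $\psi$ and a $(j-1)$-trace $Q$. If $\psi(x,t)$ is defined for infinitely many $t$, then one of these values is $g(x)$. Otherwise $g(x)\in Q_{\langle x,t\rangle}$ for almost all $t$. Hence, for every $x$,
$$(\exists t)[\psi(x,t)=g(x)]\quad\text{or}\quad g(x)\in Q^\infty_x .\tag{2}$$

(b) By Lemma 6(b), $g\in\mathcal E_{j+1}$. Put
$$\psi'(x)=y\iff y\notin P_{\langle x,0\rangle}\ \wedge\ (\exists t)[\psi(x,t)=y].$$
Such a $y$ is a value of $h(x,\cdot)$ different from $h(x,0)$. As there is at most one mind change, $y=g(x)$. Thus $\psi'\subseteq g$. The first conjunct is $\Pi_{j+1}$ and $j+1\le k$, so $\psi'$ is partial $\emptyset^{(k)}$-computable. If $\psi'(x)$ is undefined, then $g(x)\in P_{\langle x,0\rangle}\cup Q_x^\infty$ by (2). These sets form a $j$-trace.

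(c) Now $k=j$. The values of $\psi(x,\cdot)$ form a uniformly $\Sigma_{j+1}$ set of size at most $a+1$. By (2), adding $Q_x^\infty$ gives a $j$-trace for $g$. □

**Lemma 9** *For all $n$, $\Gamma_n\subseteq\mathcal E_{d(n)}$.*

PROOF. The case $n=0$ is trivial, and $\Gamma_1\subseteq\mathcal E_0$ by Lemma 6(a). Suppose that $r\ge1$ and $\Gamma_{\tau_r}\subseteq\mathcal E_{\tau_{r-1}}$. Since $\Gamma_{\tau_r}\subseteq\mathcal R_{\tau_r}$, parts (a) and (b) of Lemma 8 give
$$\Gamma_{\tau_r+i}\subseteq\mathcal H(\tau_{r-1}+i,\ \tau_r)\subseteq\mathcal E_{\tau_{r-1}+i}\qquad(0\le i\le r).$$
At $i=r$ the two parameters of $\mathcal H$ are equal. So Lemma 8(c) gives $\Gamma_{\tau_{r+1}}\subseteq\mathcal E_{\tau_r}$. The lemma follows by induction on $r$ and (1). □

We turn to the matching construction. The statement $\mathcal R_{d(n)}\subseteq\Gamma_n$ is too weak to serve as an induction hypothesis. We therefore also place in $\Gamma_n$ certain functions which choose among simple values according to complicated conditions.

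**Definition 10** *Let $n,j,k\ge1$.*

*(a) $f\in\mathcal A(n,j)$ iff there are $\alpha,\beta,\gamma\in\mathcal R_j$ and disjoint sets $E\in\Sigma_{j+1}$, $X\in\Sigma_n$ such that $f=\gamma$ on $E$, $f=\beta$ on $X$, and $f=\alpha$ elsewhere.*

*(b) An $(n,j)$-frame for $f$ consists of*
$$\alpha,\beta\in\mathcal R_{j-1},\qquad\gamma\in\mathcal R_j,\qquad D\in\Delta_{j+1},\qquad X\in\Sigma_n$$
*such that, outside $D$, $f=\beta$ on $X$ and $f=\alpha$ off $X$.*

*(c) $f\in\mathcal B(n,j)$ iff $f$ has an $(n,j)$-frame with $f=\gamma$ on $D$.*

*(d) $f\in\mathcal B^\Sigma(n,j,k)$ iff there are an $(n,j)$-frame for $f$ and disjoint sets $S\in\Pi_k$, $Z\in\Sigma_{j+1}$ such that, inside $D$, $f=\gamma$ on $S$, $f=\beta$ on $Z$, and $f=\alpha$ elsewhere.*

*(e) $f\in\mathcal B^\Pi(n,j,k)$ iff there are an $(n,j)$-frame for $f$ and disjoint sets $S\in\Pi_k$, $Z\in\Pi_{j+1}$ such that, inside $D$, $f=\gamma$ on $S$, $f=\alpha$ on $Z$, and $f=\beta$ elsewhere.*

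Taking $D=N$ for the first inclusion, and $S=N$, $Z=\emptyset$ for the second, we get
$$\mathcal R_j\subseteq\mathcal B(n,j)\subseteq\mathcal B^\Sigma(n,j,k)\cap\mathcal B^\Pi(n,j,k).\tag{3}$$

All the approximations in the construction have one form.

**Definition 11** *A predicate $W(x,t)$ is a switch from $\alpha$ to $f$ if $W(x,t)$ implies $W(x,t+1)$, and $f(x)=\alpha(x)$ whenever $W(x,t)$ fails for all $t$. Its associated function is*
$$h(x,t)=\begin{cases}f(x),&\text{if }W(x,t);\\ \alpha(x),&\text{otherwise.}\end{cases}$$

The associated function converges to $f$ with at most one mind change. So $h\in\mathcal F$ implies $f\in L_1\mathcal F$.

In the next three proofs we suppress the argument $(x,t)$ and identify predicates with sets. For example, $X_t$ stands for "$x\in X_t$", $D$ for "$x\in D$", $\alpha_t$ for $\alpha_t(x)$, and $\alpha$ for $\alpha(x)$.

**Lemma 12** $\mathcal B(2,1)\subseteq\Gamma_2$.

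PROOF. This slightly extends [ACJS04, Lemma 48]. Given $f$ and its frame, let $Y=D\cup X\in\Sigma_2$. Let $\eta\in\mathcal R_1$ equal $\gamma$ on $D$ and $\beta$ off $D$. Then $f=\eta$ on $Y$ and $f=\alpha$ off $Y$.

Let $W$ say that $Y_t$ holds and $\eta$ is settled. It is a $\Pi_1$ switch from $\alpha$ to $f$. Its associated function $h$ equals $\eta_t$ on $W$ and $\alpha$ off $W$, and both of these functions are computable. We approximate $h$ by guessing $\eta_t$ until $W$ is refuted, and $\alpha$ afterwards. Hence $h\in\Gamma_1$. □

The next lemma is used when $n$ is triangular.

**Lemma 13** *Suppose $j\ge1$ and $n\ge j+2$. Then*
$$\mathcal B^\Sigma(n,j,n)\subseteq\mathcal A(n,j)\subseteq L_1\mathcal B(n-1,j).$$

PROOF. Let $f\in\mathcal B^\Sigma(n,j,n)$, with the notation of Definition 10(d). Put
$$E'=D\cap Z,\qquad X'=(X-D)\cup\big(D-(S\cup Z)\big).$$
These sets are disjoint, and $E'\in\Sigma_{j+1}$. Also $X'\in\Sigma_n$, because $S\in\Pi_n$ and $n\ge j+2$. Let $\gamma'=\beta$. Let $(\alpha',\beta')$ be $(\alpha,\beta)$ off $D$ and $(\gamma,\alpha)$ on $D$. These functions are in $\mathcal R_j$, and together with $E',X'$ they witness $f\in\mathcal A(n,j)$.

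Now let $f\in\mathcal A(n,j)$, with the notation of Definition 10(a). Let $T$ be the $\Pi_j$ predicate saying that $\alpha$ and $\beta$ are settled. Then $E_t\vee(T\wedge X_t)$ is a switch from $\alpha$ to $f$. Let $h$ be its associated function, and put
$$D'=E_t\vee\neg T,\quad X'=\neg X_t,\quad \alpha'=\beta_t,\quad\beta'=\alpha_t,\quad
\gamma'=\begin{cases}\gamma,&\text{if }E_t;\\ \alpha,&\text{otherwise.}\end{cases}$$
Since $E_t$ and $T$ are $\Pi_j$, we have $D'\in\Delta_{j+1}$ and $\gamma'\in\mathcal R_j$. Also $X'\in\Sigma_{n-1}$ and $\alpha',\beta'\in\mathcal R_{j-1}$.

On $D'$ we have $h=\gamma'$. Off $D'$, $T$ holds and $E_t$ fails. There $h=\beta=\alpha'$ if $X_t$ holds, and $h=\alpha=\beta'$ otherwise. So $h\in\mathcal B(n-1,j)$. □

Between triangular numbers we alternate between the two forms of $\mathcal B$. Each limit then raises both $n$ and $j$, while $k$ stays fixed.

**Lemma 14** *Suppose $2\le j\le k$ and $j<n$. Then*

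*(a) $\mathcal B^\Sigma(n,j,k)\subseteq L_1\mathcal B^\Pi(n-1,j-1,k)$;*

*(b) $\mathcal B^\Pi(n,j,k)\subseteq L_1\mathcal B^\Sigma(n-1,j-1,k)$.*

PROOF. We prove both parts together. Let $f$ be in the class on the left, as witnessed by $\alpha,\beta,\gamma,D,X,S,Z$. Let $\chi\in\mathcal R_j$ be the characteristic function of $D$. In (b), let $Y\in\Sigma_{j+1}$ be the complement of $Z$.

Let $T$ say that $\alpha$ and $\beta$ are settled, and let $V$ say that $\alpha,\beta,\gamma,\chi$ are all settled. Then $T\in\Pi_{j-1}$, $V\in\Pi_j$, and $V$ implies $T$. Define $C,S',Z'$ as follows.

| | $C$ | $S'$ | $Z'$ |
|---|---|---|---|
| (a) | $S\vee Z_t$ | $\neg T\vee(V\wedge S)$ | $V\wedge Z_t$ |
| (b) | $Y_t$ | $\neg T\vee(V\wedge Y_t\wedge S)$ | $T\wedge\neg(V\wedge Y_t)$ |

Let
$$W=V\wedge\big[(\neg D\wedge X_t)\vee(D\wedge C)\big].$$
Once true, $W$ stays true as $t$ grows. Suppose it never holds at $x$. Then either $x\notin D\cup X$, or we are in (a) and $x\in D-(S\cup Z)$, or we are in (b) and $x\in D\cap Z$. In each case $f(x)=\alpha(x)$. So $W$ is a switch from $\alpha$ to $f$. Let $h$ be its associated function, and put
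$$D'=\neg T\vee[\chi_t=1],\quad X'=\neg(V\wedge X_t),\quad\alpha'=\beta_t,\quad\beta'=\alpha_t,\quad
\gamma'=\begin{cases}\gamma_t,&\text{if }T;\\ \alpha,&\text{otherwise.}\end{cases}$$

We first check the complexities. We have $\alpha',\beta'\in\mathcal R_{j-2}$. Since $T,\alpha,\gamma_t,\chi_t$ are computable in $\emptyset^{(j-1)}$, we have $\gamma'\in\mathcal R_{j-1}$ and $D'\in\Delta_j$. From $j\le n-1$ we get $X'\in\Sigma_{n-1}$, and from $j\le k$ we get $S'\in\Pi_k$. The set $Z'$ is $\Pi_j$ in (a) and $\Sigma_j$ in (b). Finally, $S'$ and $Z'$ are disjoint; in (a) this uses $S\cap Z=\emptyset$.

It remains to check that $h$ takes the prescribed values. Off $D'$ these are $\beta'$ on $X'$ and $\alpha'$ elsewhere. Inside $D'$ they are:

- in (a), $\gamma'$ on $S'$, $\alpha'$ on $Z'$, and $\beta'$ elsewhere;
- in (b), $\gamma'$ on $S'$, $\beta'$ on $Z'$, and $\alpha'$ elsewhere.

*Case 1: $T$ fails.* Then $W$ fails, so $h=\alpha=\gamma'$. The pair $(x,t)$ is in $D'\cap S'$, as required.

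*Case 2: $T$ holds and $V$ fails.* Then $h=\alpha=\beta'$. The pair is in $X'$ and outside $S'$. It is outside $Z'$ in (a) and inside $Z'$ in (b). So the prescribed value is $\beta'$, whether or not the pair is in $D'$.

*Case 3: $V$ holds.* Then $D'$ is equivalent to $D$, and $\alpha'=\beta$, $\beta'=\alpha$, $\gamma'=\gamma$.

Off $D$, we have $h=\beta=\alpha'$ if $X_t$ holds, and $h=\alpha=\beta'$ otherwise. This agrees with $X'$.

On $D$ in (a), $S'$ is $S$ and $Z'$ is $Z_t$. We have $h=\gamma'$ on $S$, $h=\beta=\alpha'$ on $Z_t$, and $h=\alpha=\beta'$ elsewhere.

On $D$ in (b), $S'$ is $Y_t\wedge S$ and $Z'$ is $\neg Y_t$. If $Y_t$ fails, then $h=\alpha=\beta'$. If $Y_t$ holds, then $x\notin Z$ and $h=f$, which is $\gamma'$ on $S$ and $\beta=\alpha'$ off $S$. □

**Lemma 15** *For all $n\ge2$, $\mathcal B(n,d(n))\subseteq\Gamma_n$.*

PROOF. Lemma 12 is the case $n=2=\tau_2-1$. Let $r\ge2$, and assume the case $n=\tau_r-1$, namely $\mathcal B(\tau_r-1,\tau_{r-1})\subseteq\Gamma_{\tau_r-1}$. Since $\tau_r-\tau_{r-1}=r\ge2$, Lemma 13 gives
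$$\mathcal B^\Sigma(\tau_r,\tau_{r-1},\tau_r)\subseteq\Gamma_{\tau_r}.$$
For $1\le i\le r$, the parameters $(n,j,k)=(\tau_r+i,\ \tau_{r-1}+i,\ \tau_r)$ satisfy the hypotheses of Lemma 14. By induction on $i$, $\Gamma_{\tau_r+i}$ contains $\mathcal B^\Pi(n,j,k)$ for odd $i$ and $\mathcal B^\Sigma(n,j,k)$ for even $i$. By (1) and (3), the lemma holds for $\tau_r\le n\le\tau_{r+1}-1$. This completes the induction on $r$. □

**Theorem 16 (Triangular Theorem)** *For all $n,j\in N$:*

*(a) $\mathcal R_{d(n)}\subseteq\Gamma_n\subseteq\mathcal E_{d(n)}$.*

*(b) Every monotone member of $\Gamma_n$ is dominated by a monotone member of $\mathcal R_{d(n)}$.*

*(c) $\mathcal R_j\subseteq\Gamma_n$ iff $j\le d(n)$.*

PROOF. The first inclusion of (a) is trivial for $n\le1$, and follows from (3) and Lemma 15 for $n\ge2$. The second is Lemma 9. Lemma 6(c) now gives (b). By (b), the function $G_{d(n)}\in\mathcal R_{d(n)+1}$ of Fact 1(d) is not in $\Gamma_n$. With (a), this gives (c). □

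All losses after the first disappear when two mind changes are allowed. The next theorem extends [ACJS04, Lemma 52], which places a particular family of members of $\mathcal R_2$ in $\mathcal L(1,2,2)$.

**Theorem 17** *Suppose $a_n,\dots,a_1$ are finite, $a_n\ge1$, and $a_i\ge2$ for $i<n$. Then*
$$\mathcal R_{n-1}\subseteq\mathcal L(a_n,\dots,a_1)\subseteq\mathcal E_{n-1}.$$

PROOF. The second inclusion follows from Fact 1(c) and Lemma 6(a).

Call a set $Q$ of pairs *bounded* if $Q_z\subseteq[0,z]$ for all $z$. Let $u_Q(z)=y$ if $Q_z=\{y\}$, and $u_Q(z)=0$ if $Q_z$ is not a singleton. We claim that $u_Q\in(L_2)^m\mathcal R_0$ for each bounded $Q\in\Sigma_m\cup\Pi_m$.

This is clear for $m=0$. For $m>0$, $Q$ is an increasing union of uniformly $\Pi_{m-1}$ bounded sets, or a decreasing intersection of uniformly $\Sigma_{m-1}$ bounded sets. Each section reaches its limit after finitely many steps. In an increasing or decreasing sequence of sets, the singleton terms are consecutive and equal. So the corresponding values of $u$ converge to $u_Q(z)$ with at most two mind changes. The claim follows by induction.

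Now let $g\in\mathcal R_m$, where $m=n-1$. We may assume $m\ge1$. Let $s(x)$ be the least $s$ such that $g$ is settled at $(x,s)$. The relation $s=s(x)$ is $\Pi_m$: it says that $g$ is settled at $(x,s)$, and that $s=0$ or $g_{s-1}(x)\ne g_s(x)$. Hence
$$Q_{\langle x,t\rangle}=\{\langle s,y\rangle\le t\mid s=s(x)\wedge y=g_s(x)\}$$
defines a bounded $\Pi_m$ set. As $t$ grows, $u_Q(\langle x,t\rangle)$ converges to $\langle s(x),g(x)\rangle$ with at most one mind change. Taking second coordinates gives $g\in L_1(L_2)^m\mathcal R_0$. □

We now return to learning. First we show that a $1$ in either inner position of a finite triple costs a jump.

**Lemma 18** *For finite $a$ and $b$, both $\mathcal L(a,1,b)$ and $\mathcal L(a,b,1)$ are contained in $\mathcal E_1$.*

PROOF. By Lemma 8(c), it suffices to place $\mathcal L(1,b)$ and $\mathcal L(b,1)$ in $\mathcal H(1,1)$. For the first, $\mathcal L(b)\subseteq\mathcal E_0\cap\mathcal R_1\subseteq\mathcal H(0,1)$, and Lemma 8(b) applies.

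For the second, let $g(x)=\lim_t h(x,t)$ with at most $b$ mind changes, where $h\in\Gamma_1$. Let $p(x,t)$ be the initial guess at $h(x,t)$, and let $\theta(x,t)$ be the revised guess, if one is made. Then $p$ is computable and $\theta$ is partial computable. Moreover $h=\theta$ where $\theta$ is defined, and $h=p$ elsewhere.

Let $Q_x$ be the set of values of $\theta(x,\cdot)$. It has at most $b+1$ elements, so $Q$ is a $0$-trace. Put $\psi(x)=y$ iff, for almost all $t$, $\theta(x,t)$ is undefined and $p(x,t)=y$. This is $\Sigma_2$, and $\psi\subseteq g$. If $\psi(x)$ is undefined, then $\theta(x,t)$ is defined for infinitely many $t$, so $g(x)\in Q_x$. The union of $Q$ and the graph of $\psi$ is a $1$-trace for $g$. Hence $g\in\mathcal H(1,1)$. □

The factor in the next lemma is the one used for Theorem 51 of [ACJS04]. The case $(\omega,\omega)$ corresponds to their Theorem 45.

**Lemma 19** *$\mathbf{Mex}(\mathcal F)=\mathbf{Ex}$ when $\mathcal F$ is any of*
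$$\mathcal R_2,\quad\mathcal L(\omega,\omega),\quad\mathcal L(\omega,1,1),\quad\mathcal L(1,\omega,1),\quad\mathcal L(1,1,\omega).$$

PROOF. Fix a machine $\mathbf M$. Let $e(i,t)$ be its output on the longest initial segment of $\varphi_i$, of length at most $t$, whose values are each computed within $t$ steps. Let
$$I=\{i\le x\mid \lim\nolimits_t e(i,t)\text{ exists}\},\qquad B(x)=\max\{\lim\nolimits_t e(i,t)\mid i\in I\}.$$
Then $B$ is monotone, and $\mathbf M(f)\le B(\mathrm{MinProg}(f))$ for every $f$ that $\mathbf M$ identifies. It suffices to place $B$ in each class. Suppressing $x$, put
$$I_{s,t}=\{i\le x\mid e(i,\cdot)\text{ is constant on }[s,s+t]\},\qquad B_{s,t}=\max\{e(i,s)\mid i\in I_{s,t}\}.$$

As $t$ grows, $I_{s,t}$ decreases to a set $I_s$, and $B_{s,t}$ converges to a number $B_s$ with at most $x+1$ mind changes. As $s$ grows, $I_s$ increases to $I$, and $B_s$ increases to $B(x)$ with at most $x+1$ mind changes. Thus $B\in\mathcal L(\omega,\omega)\subseteq\mathcal R_2$. Also $(x,s)\mapsto B_s$ is in $\mathcal R_1\subseteq\Gamma_2$, so $B\in\mathcal L(\omega,1,1)$.

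For $\mathcal L(1,\omega,1)$, let $h(x,s,r,t)$ be $B_{s,r}$ if $I_{r,t}\subseteq I_{s,r}$, and $0$ otherwise. This changes at most once in $t$. Its limit is $B_{s,r}$ if $I_r\subseteq I_{s,r}$, and $0$ otherwise. As $r$ grows, that condition can only pass from true to false, so there are at most $x+2$ mind changes in $r$. The next limit is $B(x)$ if $I_s=I$, and $0$ otherwise. It converges to $B(x)$ with at most one mind change in $s$.

For $\mathcal L(1,1,\omega)$, let $h(x,s,r,t)$ be $B_{s,t}$ if $B_{s,t}=B_{s+r,t}$, and $0$ otherwise. This changes at most $2x+2$ times in $t$. Its limit is $B_s$ if $B_s=B_{s+r}$, and $0$ otherwise, which changes at most once in $r$. The next limit is $B(x)$ if $B_s=B(x)$, and $0$ otherwise. It converges to $B(x)$ with at most one mind change in $s$. □

**Theorem 20 (Dichotomy Theorem)** *Let $u_n,\dots,u_1\in O\cup\{*\}$. Let $v_m,\dots,v_1$ be the nonzero entries, in order, and suppose $m\ge2$. Then $\mathbf{Lim}^n_{u_n,\dots,u_1}\mathbf{Mex}=\mathbf{LimMex}$ if either*

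*(a) $m=2$ and at least one of $v_2,v_1$ is finite, or*

*(b) $m=3$, all three entries are finite, and $v_2=1$ or $v_1=1$.*

*In every other case, $\mathbf{Lim}^n_{u_n,\dots,u_1}\mathbf{Mex}=\mathbf{Ex}$.*

The case of two limits is due to [ACJS04, Theorems 45 and 47].

PROOF. Let $\mathcal F=\mathcal L(u_n,\dots,u_1)$. By Fact 3 we may replace infinite entries by $*$ to bound $\mathcal F$ from above, and by $\omega$ to bound it from below. After either replacement we may delete the zeros.

In cases (a) and (b), $\mathcal R_1\subseteq\Gamma_2\subseteq\mathcal F$. We also have $\mathcal F\subseteq\mathcal E_1$. In (b) this is Lemma 18. In (a), $\mathcal F$ is contained in $L_a\mathcal R_1$ for a finite $a$, or in $L_*\mathcal E_0$, and Lemma 6 applies. By Lemma 6(c), $\mathbf{Mex}(\mathcal F)=\mathbf{Mex}(\mathcal R_1)$.

In every other case $\mathcal F$ contains one of the classes of Lemma 19:

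- If $m\ge4$, then $\mathcal F\supseteq\Gamma_4\supseteq\mathcal R_2$ by Theorem 16.
- If $m=3$, all entries are finite and $v_2,v_1\ge2$, then $\mathcal F\supseteq\mathcal R_2$ by Theorem 17.
- If $m=3$ with an infinite entry, or $m=2$ with two infinite entries, then $\mathcal F$ contains one of the other four classes. □

**Corollary 21** *For finite $a,b,c$, $\mathbf{Lim}^3_{a,b,c}\mathbf{Mex}=\mathbf{Ex}$ iff $a\ge1$, $b\ge2$ and $c\ge2$.*

PROOF. If at most one entry is nonzero, then $\mathcal L(a,b,c)\subseteq\mathcal R_1$. Otherwise Theorem 20 applies. In both cases the corollary follows from $\mathbf{LimMex}\ne\mathbf{Ex}$ [Che82]. □

## 4 Further Results and Future Work

### 4.1 Parsimony for Programs With Oracles

Case, Jain and Sharma [CJS92] studied the learning of programs which themselves compute in the limit. In the same spirit, for $k\le\omega$ we read conjectures in the standard numbering $\varphi^A$ of programs with oracle $A=\emptyset^{(k)}$. MinProg is taken in that numbering too. Machines and target functions remain computable. Call the resulting criteria $\mathbf{Ex}_{(k)}$ and $\mathbf{Mex}_{(k)}(\mathcal F)$. For $k=0$ they are the criteria above.

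**Lemma 22**

*(a) For finite $k$, $\mathbf{Mex}_{(k)}(\mathcal R_{k+2})=\mathbf{Ex}_{(k)}$.*

*(b) For $k\le\omega$ and finite $j\le k+1$, $\mathbf{Mex}_{(k)}(\mathcal R_j)\subset\mathbf{Mex}_{(k)}(\mathcal R_{j+1})$.*

PROOF. (a) Define $e$ and $B$ as in Lemma 19, using $\varphi^A$. Now $e\in\mathcal R_k$, so $B\in\mathcal R_{k+2}$.

(b) The case $j=k=0$ is $\mathbf{Mex}\subset\mathbf{LimMex}$ [ACJS04, Corollary 33]. Two cases remain.

*Case 1: $k$ is finite and $j=k+1$.* We relativize the separations of [Kin74, Che82]. The class of functions with finite support is in $\mathbf{Ex}_{(k)}$, by enumeration. By (a), it suffices to show that it is not in $\mathbf{Mex}_{(k)}(\mathcal R_{k+1})$. Suppose that $\mathbf M$ identifies it with a monotone factor $g=\lim_s g_s$, where the approximation is $A$-computable.

By the recursion theorem, some program $z$ computes, with oracle $A$, the union $f$ of the following sequences $\sigma_s$. Let $\sigma_0$ be empty. At stage $s$, search by dovetailing for a $t$ such that $p=\mathbf M(\sigma_s0^t)$ satisfies $\varphi_p^A(|\sigma_s|+t)=0$. The search ends because $\mathbf M$ identifies $\sigma_s0^\infty$. If $p\le g_s(z)$ and $p$ is not yet cancelled, cancel $p$ and let $\sigma_{s+1}=\sigma_s0^t1$. Otherwise let $\sigma_{s+1}=\sigma_s0^{t+1}$.

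The numbers $g_s(z)$ are bounded, so there are finitely many cancellations and $f$ has finite support. Hence $p=\mathbf M(f)$ computes $f$, and $p\le g(\mathrm{MinProg}(f))\le g(z)$. Every sufficiently late stage finds this $p$, so it is eventually cancelled. But no cancelled program computes $f$, a contradiction.

*Case 2: $k\ge1$ and $j\le k$.* Let $\ell(y)$ be the least program for the constant function with value $y$. Note that $\ell$ is injective. Let $\mathcal C$ consist of the constant functions whose value $y$ satisfies $y\le G_j(\ell(y))$. Choose a computable increasing $q$ such that $q(y)$ is a program for the constant $y$. Conjecturing $q(f(0))$ identifies $\mathcal C$ with the monotone factor $q\circ G_j\in\mathcal R_{j+1}$.

Suppose that $\mathbf M$ identifies $\mathcal C$ with a monotone factor $g\in\mathcal R_j$. Let $\mu(y)$ be its final conjecture on the constant $y$, if there is one. Then $\mu$ is partial $\emptyset'$-computable, and it is defined and injective on the values of members of $\mathcal C$.

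Choose a computable $w$ such that $\varphi^A_{w(z,i)}(x)=\varphi^A_z(i)$ for all $x$, and put $\rho(i)=\max_{z\le i}w(z,i)$. Every $A$-computable sequence $(y_i)$ then has $\ell(y_i)\le\rho(i)$ for almost all $i$. Let $H(i)=g(\rho(i))+2i+1$, and fix $i_0$ such that $H(i)\le G_j(i)$ for $i\ge i_0$. Then
$$i\ge i_0,\quad y\le H(i),\quad \ell(y)\ge i\quad\Longrightarrow\quad\text{the constant }y\text{ is in }\mathcal C.\tag{4}$$

Put $y_i=i$ for $i<i_0$. For $i\ge i_0$, use $A$ to search for a $y_i\le H(i)$, different from all earlier terms, such that $\mu(y_i)$ is defined and exceeds $g(\rho(i))$. At most $i$ candidates have been used, and at most $i$ have $\ell(y)<i$. At least $g(\rho(i))+2$ candidates remain, and by (4) they have distinct $\mu$-values. So the search succeeds.

The numbers $\ell(y_i)$ are distinct. Hence infinitely many of them exceed all their predecessors, and for those $\ell(y_i)\ge i$. Take such an $i\ge i_0$ with $\ell(y_i)\le\rho(i)$. By (4), $\mu(y_i)\le g(\ell(y_i))\le g(\rho(i))$, contrary to the choice of $y_i$. □

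**Theorem 23 (Triangular Hierarchy Theorem)** *Let $k\le\omega$ and $n\ge1$.*

*(a) $\mathbf{Mex}_{(k)}(\Gamma_{n-1})\subset\mathbf{Mex}_{(k)}(\Gamma_n)$ if $n$ is not triangular and $d(n)\le k+2$. Otherwise the two criteria are equal. For $k=\omega$, the inclusion is therefore proper exactly at the non-triangular $n$.*

*(b) For finite $k$, $\mathbf{Mex}_{(k)}(\Gamma_n)=\mathbf{Ex}_{(k)}$ iff $d(n)\ge k+2$.*

PROOF. By Theorem 16, $\mathbf{Mex}_{(k)}(\Gamma_n)=\mathbf{Mex}_{(k)}(\mathcal R_{d(n)})$. Also $d(n)-d(n-1)$ is $0$ for triangular $n$ and $1$ otherwise. Now apply Lemma 22. □

### 4.2 Open Questions

Theorems 16 and 17 show that any vector of $n$ positive finite bounds is worth between $d(n)$ and $n-1$ jumps, and that both extremes occur. We have not determined the value for every mixture of $1$'s and larger bounds. Theorem 17 and Lemma 18 show that the order of the entries matters. Does every such class lie between $\mathcal R_j$ and $\mathcal E_j$ for some $j$? If so, can $j$ be computed from the vector?

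The proof of Theorem 16(c) uses functions with infinite range. For two values nothing is lost, in the sense that $\Gamma_n$ contains the characteristic functions of all $\Sigma_n$ sets. For fixed $m\ge3$, how many limits with one mind change each are needed to compute every $m$-valued member of $\mathcal R_j$?
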